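# How Many Distribution Shifts Can a Mixture-of-Experts Router Equalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust MoE Training (DRMoET) minimizes the largest expert-attributed risk in each layer, so the model's own router draws its robustness groups. We ask under how many distribution shifts one affine top-$k$ router can make its experts look equally good. Exact equipartition theorems give $d$, the hidden dimension. We show that at any small fixed tolerance the answer is exponential in $d$. For $N$ shifts in a $\chi^2$ ball and a prime-power number $E$ of experts, some routers equalize the training risks exactly and improve the usual bound on the shifted gap by a factor of order $\sqrt{\log(1+N/d)/d}$. This holds at any depth, even when the experts adapt to the routers. For $N\ge336\,dE/k$ and $k\le E/2$, we prove a lower bound that matches up to a factor $O(\sqrt{\log(E/k)})$. For tied experts, a randomized router built from unlabeled hidden states nearly attains the same rate without seeing the shifts or the loss.

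## 1 Introduction

Group distributionally robust optimization (DRO) protects subpopulations that are fixed before training (Sagawa et al., 2020). Teng, Li and Wen (2026) carry this idea into sparse Mixture-of-Experts (MoE) models. Their method, DRMoET, takes the tokens sent to each expert as a group. Part of their evidence for robustness is that expert losses become more uniform, both on validation data and out of distribution.

These groups have a freedom that ordinary groups lack. A router can shrink the gap between the worst expert and the average expert by spreading hard tokens evenly. It is less clear that such an arrangement survives a change of distribution. Each expert has only $d+1$ routing parameters, and every new distribution adds an equation. Counting parameters suggests that the router runs out of room after about $d$ shifts.

In this work we determine the rate at which equalization degrades beyond that point. Parameter counting turns out to be misleading: at a fixed sparsity ratio $E/k$, a router can keep its experts within relative error $\varepsilon$ on $d\exp(\Theta(\varepsilon^2d))$ shifts of unit $\chi^2$ radius.

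We prove three results. Theorem 4.1 gives routers that achieve this for any continuous, symmetric way of training the experts. Theorem 4.2 gives an explicit random router that does not need to know the shifts. Theorem 5.1 shows that no affine router does better. The first two results apply to tied experts, where the router has no effect on predictions. Uniformity across experts, even on a very large evaluation suite, is therefore compatible with an arbitrarily fragile predictor.

## 2 Related work

We review work on expert balancing and DRO, followed by the geometric results closest to ours.

**Mixture-of-Experts (MoE) Training.** Auxiliary losses (Fedus et al., 2022) and router biases (Wang et al., 2024; Neitemeier et al., 2026) balance traffic on the training data. Wong et al. (2026) construct balanced low-rank routers for Gaussian inputs. We allow general hidden-state distributions and require balance on many distributions at once.

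**Distributionally Robust Optimization (DRO).** A shift of $\chi^2$ radius $\rho$ changes a risk by at most $\sqrt\rho$ standard deviations (see Duchi and Namkoong, 2019). This bounds the gap between experts whose training risks agree, but the bound does not improve with $d$.

**Mass partitions.** Any $d$ absolutely continuous measures on $\mathbb R^d$ have a common convex equipartition. For prime-power $E$, an affine top-1 router realizes it (Soberón, 2012; Karasev, Hubard and Aronov, 2014; Blagojević and Ziegler, 2014). Results for more measures allow extra pieces (Blagojević and Soberón, 2018) or weaken the notion of balance (Kano and Kynčl, 2018). To our knowledge, the optimal approximation error for many $\chi^2$-bounded measures is new even for a single hyperplane. It has the form of Spencer's (1985) discrepancy bound.

Our upper bound combines the topology behind equipartitions with a width estimate of Carl and Pajor (1988). Applying a Borsuk–Ulam theorem to a nearest-point map is a classical idea from the theory of widths (see Pinkus, 1985). Our lower bound uses random sampling in the manner of Clarkson and Shor (1989).

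**Random cuts.** Devroye and King (2011) show that a hyperplane through $d$ random data points splits the data almost evenly in high dimension. Correa et al. (2026) use bisecting hyperplanes with orthonormal sign functions to study the separation of two measures. We need sub-Gaussian bounds for every reweighting of the data. We obtain them from radial isotropic position (Forster, 2002) and the Brascamp–Lieb inequality.

## 3 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the norm of $L^2(P)$.

### 3.1 MoE Architectures

Examples are drawn from a training distribution $P$. The model has $L$ sparse layers with $E$ routed experts each, of which $k$ are selected. We write $K=E/k$.

The *router* of layer $l$ is a tuple $\phi_l=(\phi_{l,1},\dots,\phi_{l,E})$ of pairwise distinct affine functions of the hidden state $x_l\in\mathbb R^d$. Routing is noiseless. The gate weights $p_{l,i}$ are the softmax of the $k$ largest scores, and are zero for the other experts. With expert output $h_{l,i}$ and token loss $\ell$, the attributed loss and risk of Teng et al. are
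$$
a_{l,i}=p_{l,i}\,\|h_{l,i}\|_2\,\ell,\qquad R_{l,i}(Q)=\mathbb E_Q[a_{l,i}].
$$
DRMoET targets $\sum_l\max_iR_{l,i}(P)$. It differs from the corresponding average-risk objective only through the gaps between experts.

A model is *tied* if all experts of layer $l$ equal a fixed network $h_l$. Gate weights sum to one, so its hidden states and predictions do not depend on the routers. In that case $a_{l,i}=p_{l,i}G_l$ for the fixed function $G_l=\|h_l\|_2\,\ell$.

### 3.2 Expert Imbalance under Distribution Shift

A *shift of radius $\rho$* is a distribution $Q=qP$ with $\chi^2(Q\|P)=\|q-1\|^2\le\rho$. Put $\sigma_l=\max_i\|a_{l,i}\|$. If the risks of layer $l$ agree under $P$, then Cauchy–Schwarz gives
$$
|R_{l,i}(Q)-R_{l,i'}(Q)|\le2\sigma_l\sqrt\rho. \tag{1}
$$
We ask how much a router can improve on (1) for $N$ shifts $Q_j=q_jP$ simultaneously.

## 4 Method

We give two constructions. The first uses knowledge of the shifts and lets the experts adapt to the routers. The second uses only the hidden states.

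### 4.1 Equalizing Routers

**Known shifts.** Topology lets a router equalize $d$ continuous statistics of its experts. We spend one on the training risk. The other $d-1$ form a nonlinear sketch of the vector
$$
v_{l,i}=\big(R_{l,i}(Q_j)-R_{l,i}(P)\big)_{j\le N}.
$$
The sketch is the nearest point to $v_{l,i}$ in a fixed subspace, measured in a norm close to $\ell_\infty$. We choose the subspace to lie near every possible $v_{l,i}$. Experts with equal sketches then have nearly equal risks under all $N$ shifts.

**Unknown shifts.** Write $\hat x=(x,1)\in\mathbb R^{d+1}$. An invertible matrix $A$ *whitens* a finite measure $\nu$ of total mass $|\nu|>0$ if $u=A\hat x/\|A\hat x\|_2$ satisfies
$$
\int uu^{\mathsf T}\,d\nu=\frac{|\nu|}{d+1}\,I .
$$
Such a matrix exists whenever $x$ puts no $\nu$-mass on any hyperplane. It is the inverse square root of Tyler's scatter functional (Dümbgen and Tyler, 2005). Algorithm 1 whitens before every random cut and then encodes the whole tree in one affine router.

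**Algorithm 1: Whitened random router**

*Input:* the law of $x$, and $B=2^n$ dividing $E$ with $B\le K$.

1. Form a complete binary tree of depth $n$. Give each leaf $E/B$ experts, and give the root the region $\mathbb R^d$.
2. From the root down, let $A_w$ whiten $P$ restricted to the region of node $w$. Use $A_w=I$ if that region is null.
3. At an internal node, draw $g_w\sim\mathcal N(0,I)$ and split the region by the sign of $\psi_w(x)=\langle g_w,A_w\hat x\rangle$.
4. At a leaf $w$, draw $g_i\sim\mathcal N(0,I)$ for each of its experts and set $\xi_i(x)=\langle g_i,A_w\hat x\rangle$.
5. Restart if some region at depth $t$ has probability greater than $2^{1-t}$.
6. Let $p_i^\circ(x)=1/k$ if $x$ reaches the leaf of $i$ and $\xi_i(x)$ is among the $k$ largest values in that leaf. Otherwise let $p_i^\circ(x)=0$.
7. Let $w_0,\dots,w_{n-1}$ be the internal nodes on the path to $i$, with branch signs $s_0,\dots,s_{n-1}$. Output
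$$\phi_i=\sum_{t<n}\epsilon^{t+1}s_t\psi_{w_t}+\epsilon^{n+1}\xi_i,$$
where $\epsilon$ is the first of $\frac12,\frac14,\dots$ for which $\max_i\|p_i-p_i^\circ\|\le 1/(E\sqrt{d+1})$.

### 4.2 Equalization Guarantees

The first theorem lets all other parameters depend on the routers, for example through retraining. Appendix A.1 requires only that this dependence be continuous and treat the experts symmetrically.

**Theorem 4.1 (Equalization under known shifts).** *Let $E$ be a prime power, and let $Q_1,\dots,Q_N$ be shifts of radius $\rho$. Under (A1) and (A2), there are routers such that, for all $l,i,i',j$,*
$$
R_{l,i}(P)=R_{l,i'}(P),\qquad
|R_{l,i}(Q_j)-R_{l,i'}(Q_j)|\le C\sigma_l\sqrt{\frac{\rho\log(1+N/d)}{d}} .
$$
*Here $\sigma_l$ is evaluated at these routers. The coefficient vectors of the scores can be taken in any prescribed open ball of $\mathbb R^{d+1}$.*

The constant is independent of $E$, $k$ and $L$. By linearity, the bound also holds for every mixture of the shifts.

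**Theorem 4.2 (Equalization under unknown shifts).** *Suppose that $x$ puts no mass on hyperplanes and that $d\ge12(\log_2B)^2$. Fix $f_1,\dots,f_N\in L^2(P)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the router of Algorithm 1 satisfies, for all $i$ and $j$,*
$$
\big|E\,\mathbb E_P[f_jp_i]-\mathbb E_P[f_j]\big|\le4K\|f_j\|\sqrt{\frac{\log(4NE/\delta)}{B(d+1)}} .
$$

In a tied model, the choice $f_j=q_jG_l$ makes the left side $E$ times the distance from $R_{l,i}(Q_j)$ to the layer average. Every $E$ permits $B=1$. If $E$ is a power of two and $d\ge12(\log_2K)^2$, we may take $B>K/2$, and the dependence on $K$ becomes $\sqrt K$.

## 5 Optimality

For lower bounds it suffices to consider one tied layer with $G_1\equiv1$. Define the *overload* of a router by
$$
\Delta=\max_{i,j}\big(E\,\mathbb E_{Q_j}[p_i]-1\big).
$$

**Theorem 5.1 (Lower bound).** *Let $K\ge2$, $0<\rho\le1$ and $N\ge336\,dK$. There are a compactly supported, absolutely continuous distribution $P$ on $\mathbb R^d$ and $N$ shifts of radius $\rho$ on which every affine top-$k$ router has*
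$$
\Delta\ge c\sqrt{\rho K\min\Big\{1,\frac{\log(N/d)}{d\log K}\Big\}} .
$$

Let $\Delta^\star$ be the infimum of $\Delta$ over routers, in the worst case over all such $P$ and all families of $N$ shifts of radius $\rho$.

**Corollary 5.2 (Minimax rate).** *Under the conditions of Theorem 5.1, if $E$ is a prime power, then*
$$
c\sqrt{\rho K\min\Big\{1,\frac{\log(N/d)}{d\log K}\Big\}}\;\le\;\Delta^\star\;\le\;C\sqrt{\rho K\min\Big\{1,\frac{\log(N/d)}{d}\Big\}} .
$$

**Capacity of a router.** Fix $K$ and take $\rho=1$. For $C_K/\sqrt d\le\varepsilon\le c$, the largest $N$ with $\Delta^\star\le\varepsilon$ is $d\exp(\Theta(\varepsilon^2d))$. Both $C_K$ and the implied constants depend only on $K$.

**An approximate ham sandwich theorem.** For $E=2$ and $k=1$, Theorem 4.1 gives a hyperplane that bisects $P$ exactly and bisects every $Q_j$ up to $C\sqrt{\rho\log(1+N/d)/d}$. This error is optimal up to a constant for $\rho\le1$ and $672d\le N\le de^d$.

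## 6 Discussion

**Uniform experts do not certify a robust predictor.** Consider a tied model whose loss is supported on half of the data. Conditioning on that half is a shift of radius one, and it doubles the loss. Our routers leave this failure untouched while making the experts nearly uniform on that shift and on exponentially many others. This does not dispute the accuracy gains reported for DRMoET. It shows that dispersion statistics need a baseline, and Algorithm 1 supplies one that never sees a loss.

**Limitations.** The factor $\sqrt{\log K}$ in Corollary 5.2 remains open. Theorem 4.1 is nonconstructive and needs a prime-power expert count, such as 32 or 64. For untied experts, it does not control the accuracy of the resulting model. All results concern population risks, and we make no claim about which routers gradient training finds.

## Conclusion

When experts serve as robustness groups, a router can equalize them far beyond the training distribution. At a fixed sparsity ratio and a prime-power expert count, the optimal imbalance over $N\gg d$ shifts has order $\sqrt{\rho\min\{1,\log(N/d)/d\}}$. Unlabeled hidden states already suffice to balance exponentially many shifts.

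## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- P. Blagojević and P. Soberón. Thieves can make sandwiches. *Bull. Lond. Math. Soc.*, 2018.
- P. Blagojević and G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 2014.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 1988.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- J. Correa et al. Separating measures by hyperplanes. arXiv:2611.09166, 2026.
- L. Devroye and J. King. Random hyperplane search trees in high dimensions. arXiv:1106.0461, 2011.
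- J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.
- L. Dümbgen and D. Tyler. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.*, 2005.
- W. Fedus, B. Zoph and N. Shazeer. Switch Transformers. *JMLR*, 2022.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- R. Karasev. Equipartition of several measures. arXiv:1011.4762, 2010.
- R. Karasev, A. Hubard and B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*, 2014.
- M. Kano and J. Kynčl. The hamburger theorem. *Comput. Geom.*, 2018.
- P. Neitemeier et al. Exact quantile balancing and load-error injection for Mixture-of-Experts. arXiv:2609.28053, 2026.
- A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
- S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
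- P. Soberón. Balanced convex partitions of measures in $\mathbb R^d$. *Mathematika*, 2012.
- J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.
- X. Teng, M. Li and H. Wen. Distributionally robust Mixture-of-Experts training. arXiv:2610.07207, 2026.
- L. Wang et al. Auxiliary-loss-free load balancing strategy for Mixture-of-Experts. arXiv:2408.15664, 2024.
- H. Wong, S. Goel and E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.

## Appendix A: Analysis of Equalizing Routers

We prove the two upper bounds and then the lower bound. Write $D=d+1$.

### A.1 Standing assumptions

Theorem 4.1 uses the following assumptions.

**(A1) Symmetric training.** The non-router parameters are a function of $\phi=(\phi_1,\dots,\phi_L)$. Permuting the scores of a layer permutes the experts of that layer and changes nothing else.

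**(A2) Continuous risks.** Each $a_{l,i}$ lies in $L^2(P)$. Its risks under $P,Q_1,\dots,Q_N$ are continuous in $\phi$.

A tied model satisfies both if $G_l\in L^2(P)$ and $x_l$ puts no mass on hyperplanes. Indeed, ties then have probability zero, and dominated convergence gives continuity.

### A.2 Equalizing a sketch

**Lemma A.1 (Simultaneous equalization).** *Let $E$ be a prime power, and let $\tau_{l,i}(\phi)\in\mathbb R^d$ be continuous in $\phi$. Suppose that permuting the scores of layer $l$ permutes $\tau_{l,1},\dots,\tau_{l,E}$ accordingly and fixes the statistics of the other layers. Then some $\phi$, with coefficient vectors in any prescribed open ball, has $\tau_{l,1}=\dots=\tau_{l,E}$ for every $l$.*

*Proof.* The ball is homeomorphic to $\mathbb R^D$. The admissible routers of one layer therefore form the configuration space $F$ of $E$ distinct ordered points in $\mathbb R^D$. Let $W=\{y\in\mathbb R^E:\sum_iy_i=0\}$.

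The bundle $F\times_{S_E}W^{\oplus d}\to F/S_E$ has nonzero Euler class modulo the prime dividing $E$, with coefficients twisted by its orientation (Karasev, 2010, Lemma 2.1 and Remark 2.2; see also Karasev, Hubard and Aronov, 2014). The Euler class of the product of $L$ copies is the cross product of these classes. It is nonzero by the Künneth formula over a field, so every section of the product bundle vanishes somewhere. The centered statistics $\tau_{l,i}-\frac1E\sum_{i'}\tau_{l,i'}$ define such a section. ∎

**Lemma A.2 (Nonlinear sketch).** *For $a\in L^2(P)$, put $Ta=(\mathbb E_P[(q_j-1)a])_{j\le N}$. There are a subspace $V\subseteq\mathbb R^N$ of dimension at most $d-1$ and a continuous map $\Pi:\mathbb R^N\to V$ such that*
$$
\|Ta-\Pi(Ta)\|_\infty\le2\eta\|a\|,\qquad \eta=C\sqrt{\rho\log(1+N/d)/d}.
$$

*Proof.* If $N<d$, take $V=\mathbb R^N$ and let $\Pi$ be the identity. Otherwise we use the theorem of Carl and Pajor (1988): every operator $S$ from $\ell_1^N$ to a Hilbert space has a restriction, to some subspace $Y$ of codimension less than $d$, of norm at most $C\|S\|_{\rm op}\sqrt{\log(1+N/d)/d}$.

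Apply this to $S\lambda=\sum_j\lambda_j(q_j-1)$, whose norm is at most $\sqrt\rho$, and set $V=Y^\perp$. By duality,
$$
\min_{v\in V}\|Ta-v\|_\infty=\max_{\lambda\in Y,\ \|\lambda\|_1\le1}\mathbb E_P[a\,S\lambda]\le\eta\|a\|.
$$
Let $\Pi$ be the nearest-point map onto $V$ in the $\ell_r$ norm, with $r=2+\log_2N$. This norm is strictly convex, so $\Pi$ is single-valued and continuous. The claim follows from $\|y\|_\infty\le\|y\|_r\le2\|y\|_\infty$. ∎

**Proof of Theorem 4.1.** We have $v_{l,i}=Ta_{l,i}$. Embed $\mathbb R\times V$ in $\mathbb R^d$ and set
$$
\tau_{l,i}=\big(R_{l,i}(P),\ \Pi(v_{l,i})\big).
$$
By (A1) and (A2), Lemma A.1 applies. At the resulting routers, the training risks agree within each layer, and so do the sketches. Lemma A.2 and the triangle inequality give $\|v_{l,i}-v_{l,i'}\|_\infty\le4\eta\sigma_l$. The $j$th coordinate of this difference is $R_{l,i}(Q_j)-R_{l,i'}(Q_j)$. ∎

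### A.3 Concentration of whitened cuts

We call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$.

**Lemma A.3 (One whitened cut).** *Let $A$ whiten $\nu$, and put $u=A\hat x/\|A\hat x\|_2$. Let $\Gamma$ be an $r\times D$ standard Gaussian matrix. Let $\psi:\mathbb R^r\to[-1,1]$ be measurable with standard Gaussian mean zero. For $f\in L^2(\nu)$, the variable $X=\int f\,\psi(\Gamma u)\,d\nu$ is $v$-sub-Gaussian with*
$$
v=\frac{|\nu|}{D}\int f^2\,d\nu .
$$

*Proof.* By scaling, assume $|\nu|=1$. Let $\gamma$ be the law of $\Gamma$, and let $\mu$ have density proportional to $e^{\lambda X}$ with respect to $\gamma$. Since $X$ is bounded, $H=\mathrm{KL}(\mu\|\gamma)$ is finite. For a unit vector $e$, let $H(e)\in[0,H]$ be the divergence of the $\mu$-law of $\Gamma e$ from $\mathcal N(0,I_r)$.

We use the entropic form of the geometric Brascamp–Lieb inequality (Barthe, 1998; Carlen and Cordero-Erausquin, 2009). It states that if orthogonal projections $\Pi_a$ and weights $c_a\ge0$ satisfy $\sum_ac_a\Pi_a=I$, then
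$$
\sum_ac_a\,\mathrm{KL}(\Pi_a\mu\,\|\,\Pi_a\gamma)\le H .
$$
For the projections $\Gamma\mapsto\Gamma e_ae_a^{\mathsf T}$, this gives $\sum_ac_aH(e_a)\le H$ whenever $\sum_ac_ae_ae_a^{\mathsf T}=I$.

The $\nu$-mean of the bounded finite-dimensional vector $(uu^{\mathsf T},H(u))$ is a finite convex combination of its values. Whitening therefore gives $D\int H(u)\,d\nu\le H$. By Pinsker's inequality and Cauchy–Schwarz,
$$
|\mathbb E_\mu X|\le\int|f|\sqrt{2H(u)}\,d\nu\le\sqrt{2vH}.
$$
Hence $\log\mathbb E_\gamma e^{\lambda X}=\lambda\mathbb E_\mu X-H\le|\lambda|\sqrt{2vH}-H\le\lambda^2v/2$. ∎

**Proof of Theorem 4.2.** We first analyze one draw of the tree, without step 5. Fix an expert $i$ and a nonzero $f\in L^2(P)$. Let $\nu_t$ be $2^t$ times the restriction of $P$ to the depth-$t$ region on the path to $i$. Then
$$
E\,\mathbb E_P[fp_i^\circ]-\mathbb E_P[f]=\sum_{t=0}^nX_t,
$$
where
$$
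X_t=\int f\,d\nu_{t+1}-\int f\,d\nu_t=s_t\int f\operatorname{sign}(\psi_{w_t})\,d\nu_t\quad(t<n),
$$
$$
X_n=\frac KB\int f\,\Big(\mathbf 1[\xi_i\text{ is in the top }k\text{ of its leaf}]-\frac BK\Big)\,d\nu_n .
$$
Signs and rankings are unchanged by normalizing $A_w\hat x$. By symmetry, the signs have mean zero and the indicator has mean $B/K$. Lemma A.3 thus applies to each increment, conditionally on the earlier draws.

*Stopping.* Stop the path at the first $t\le n$ with $|\nu_t|>2$, and replace $X_t,\dots,X_n$ by zero. Since $\int f^2d\nu_t\le2^t\|f\|^2$, the stopped sum is sub-Gaussian with parameter at most
$$
\frac{\|f\|^2}{D}\Big(\sum_{t<n}2^{t+1}+\frac{K^2}{B^2}\cdot2B\Big)\le\frac{4K^2\|f\|^2}{BD}. \tag{2}
$$

*Restarting.* If $n=0$, no path stops. For $n\ge1$, take $f=1$. Each of the first $n$ stopped increments is conditionally $(4/D)$-sub-Gaussian, and their sum exceeds $1$ if the path stops. So some path stops with probability at most
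$$
2^ne^{-D/(8n)}\le(2e^{-3/2})^n<\tfrac12 .
$$
Step 5 conditions on the event that no path stops, which at most doubles probabilities. By (2) and a union bound, with probability at least $1-\delta$,
$$
\big|E\,\mathbb E_P[f_jp_i^\circ]-\mathbb E_P[f_j]\big|\le K\|f_j\|\sqrt{\frac{8\log(4NE/\delta)}{BD}}\quad\text{for all }i,j.
$$

*Flattening the tree.* If the paths of two experts separate at a node $w$ of depth $t$, their scores differ by $\pm2\epsilon^{t+1}\psi_w(x)+O(\epsilon^{t+2})$. For almost every $x$ and all small $\epsilon$, the experts of the leaf containing $x$ therefore outrank all others. There are at least $k$ of them, and they are ordered by the $\xi_i$. All scores tend to zero, so the selected gate weights tend to $1/k$.

By bounded convergence, $\|p_i-p_i^\circ\|\to0$, and step 7 is well defined. The scores are almost surely distinct. Replacing $p_i^\circ$ by $p_i$ adds at most $\|f_j\|/\sqrt D$ to the error. The theorem follows because $K\ge\sqrt B$ and $\sqrt8+1<4$. ∎

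### A.4 The lower bound

The hard distribution consists of many small balls, most of which any router must send to few experts.

**Lemma A.4 (Few balls contain ties).** *For all $M$ and $E$, there are $M$ disjoint balls in $\mathbb R^d$ with the following property. For any $n\le E$ distinct affine functions, at most $Dn$ of the balls contain a point where two of the functions agree.*

*Proof.* Identify affine functions with vectors in $\mathbb R^D$. For $2\le n\le E$, let $\Sigma_n$ be the closure of the set of tuples
$$
\Big(\frac{\phi_i-\phi_{i'}}{\|\phi_i-\phi_{i'}\|_2}\Big)_{i<i'\le n}.
$$
Semialgebraic images and closures do not increase dimension (Bochnak, Coste and Roy, 1998, §2.8). Hence $\Sigma_n$ is compact and semialgebraic, of dimension at most $Dn$.

Let $Z_n\subseteq(\mathbb R^d)^{Dn+1}$ consist of the tuples of points for which some $\omega\in\Sigma_n$ has, at each point of the tuple, a component that vanishes there. This set is closed because $\Sigma_n$ is compact. Each component of $\omega$ is a nonzero affine function, so
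$$
\dim Z_n\le Dn+(Dn+1)(d-1)<(Dn+1)d .
$$
We can therefore choose $M$ distinct centers such that, for every $n$, no $Dn+1$ of them form a tuple in $Z_n$. Since each $Z_n$ is closed, this remains true when the centers move within sufficiently small balls. ∎

Fix these balls and a router. Let $J_b$ be the set of experts selected at some tie-free point of ball $b$.

**Lemma A.5 (Most balls use few experts).** *At most $48dK$ balls have $|J_b|>3k/2$.*

*Proof.* Put $r=\lceil k/4\rceil$. Such a ball has $|J_b|\ge k+2r-1$. Rank $J_b$ at one tie-free point of the ball, and consider its last $r$ members. Each has at least $k+r-1$ experts above it there, and at most $k-1$ above it at another point of the ball. So each ties with at least $r$ other experts somewhere in the ball.

Draw two independent sets $I_1,I_2$, each containing every expert independently with probability $1/r$. With probability at least $(1-1/e)^2>1/3$, the set $I_1$ contains one of those last $r$ members and $I_2$ contains an expert that ties with it in the ball.

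By Lemma A.4, the expected number of balls with a tie inside $I_1\cup I_2$ is at most $2DE/r\le16dK$. The number of balls in question is at most three times this. ∎

**Proof of Theorem 5.1.** *The instance.* Let $s\le d$ be the largest integer with $24d(14K)^s\le N$. The assumption on $N$ gives $s\ge1$. If $s<d$, then $N/d<24(14K)^{s+1}\le K^{15s}$. Hence
$$
s\ge\min\Big\{d,\frac{\log(N/d)}{15\log K}\Big\}. \tag{3}
$$
Put $m=\lceil4K\rceil s$ and $M=m\lceil24d/s\rceil$, so that $96dK\le M\le125dK$. Let $P$ be the equal mixture of the uniform distributions on the $M$ balls of Lemma A.4. Divide the balls into blocks of size $m$.

For each set $S$ of at most $s$ balls from one block, define $Q_S$ by the density
$$
q_S=1+\lambda\Big(\mathbf 1_S-\frac{|S|}M\Big),\qquad\lambda=\sqrt{\rho M/s}.
$$
Since $\lambda|S|/M\le1$, this is a probability density. It satisfies $\|q_S-1\|^2\le\lambda^2s/M=\rho$, and the empty set gives $P$. There are at most $24d(em/s)^s\le24d(14K)^s\le N$ of these shifts. We add copies of $P$ to reach $N$.

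*Heavy pairs.* Fix a router, with overload $\Delta\ge0$. Let $\pi_{bi}$ be the mean of $p_i$ on ball $b$, and call $\gamma_{bi}=\pi_{bi}-1/E$ the *excess* of the pair $(b,i)$. A pair is *heavy* if $\gamma_{bi}\ge1/(12k)$.

By Lemma A.5, at least $M/2$ balls have $|J_b|\le3k/2$. For each of them,
$$
\sum_{i\in J_b}\gamma_{bi}=1-\frac{|J_b|}{E}\ge\frac14,
$$
and pairs that are not heavy contribute at most $1/8$ to this sum. The heavy pairs therefore have total excess at least $M/16$.

*Starved experts.* Put $y_i=\mathbb E_P[p_i]$. These numbers sum to one and are at most $(1+\Delta)/E$, so $\sum_i(1/E-y_i)_+\le\Delta$. Call $i$ *starved* if $y_i<(1-32\Delta)/E$. At most $E/32$ experts are starved. The heavy pairs of each have total excess at most $My_i\le M/E$. Heavy pairs of the other experts thus have total excess at least $M/32$.

*Choosing the shift.* There are $EM/m$ combinations of an expert and a block. So some expert $i$ that is not starved has heavy excess at least $m/(32E)\ge s/(8k)$ within one block. Let $S$ consist of $s$ of its heavy balls in that block, or all of them if there are fewer. In either case, $\sum_{b\in S}\gamma_{bi}\ge s/(12k)$. Therefore
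$$
\Delta\ \ge\ E\,\mathbb E_{Q_S}[p_i]-1
=\Big(1-\frac{\lambda|S|}M\Big)(Ey_i-1)+\frac{E\lambda}M\sum_{b\in S}\gamma_{bi}
\ \ge\ -32\Delta+\frac K{12}\sqrt{\frac{\rho s}M}.
$$
Since $M\le125dK$, we obtain $\Delta\ge c\sqrt{\rho Ks/d}$. Inequality (3) completes the proof. ∎

**Proof of Corollary 5.2.** The lower bound is Theorem 5.1. For the upper bound, apply Theorem 4.1 with a ball around zero so small that $p_i\le2/k$ on the support of $P$. The resulting router has $\mathbb E_P[p_i]=1/E$, so $\sigma_1^2\le2/(kE)$ and $E\sigma_1\le\sqrt{2K}$.

The overload is at most $E$ times the largest gap between two experts under any shift. Bounding this gap by the smaller of (1) and the estimate of Theorem 4.1 gives the claim. ∎
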